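# Monte-Carlo Pricing of Combinatorial Prediction Markets with Weakly Informed Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

Prices in a combinatorial prediction market are hard even to approximate when the trades are arbitrary. We show that they can be estimated in polynomial time when the trades are Bayesian responses to weak signals. Each trader sees an independent noisy signal about one security. The securities are fixed in advance, but may be arbitrary Boolean circuits on any number of events.

Suppose the events are independent at the opening, and the squared signal strengths on each event sum to at most $c/\log(\text{input size}/\epsilon)$, for an absolute constant $c$. Then a Markov chain algorithm computes the logarithmic market scoring rule price of any security within additive error $\epsilon$, with probability $1-\epsilon$ over the signals and its own coins. For tournaments with any win rates, the same holds under a per-team bound that is smaller by one more logarithmic factor. The trading volume on an event may be polynomially large, and prices may differ exponentially from their opening values. The proof rests on a new bound for the covariance of a posterior distribution under arbitrary Boolean measurements.

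## 1 Introduction

In a prediction market, agents trade securities that pay \$1 if a stated event occurs, and prices are read as probabilities. Under Hanson's *logarithmic market scoring rule (LMSR)* [15], this reading can be exact. Suppose that "Duke reaches the final" costs \$0.5, and an agent receives a favorable tip that is right 55% of the time. She buys until the price is \$0.55. The market maker then moves every other price just as Bayes' rule would.

The obstacle is computation. A tournament of 64 teams has $2^{63}$ outcomes, and pricing such *combinatorial* markets is #P-hard [7]. Chen, Goel, and Pennock [8] obtain exact prices by restricting the securities. Xia and Pennock [22] approximate the price of any DNF formula by importance sampling. They assume that the price of every outcome stays within a constant factor of its probability under historical win rates. A market that obeys this assumption learns only a constant number of bits about the whole tournament. Other designs change the pricing rule or call an integer programming solver [17; 18].

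We ask whether LMSR prices remain computable while the market aggregates many small pieces of information, about arbitrarily complicated events, into a distribution far from the opening one.

**Our contribution.** Suppose trader $i$ sees a signal about a security $F_i$ that is correct with probability $(1+\lambda_i)/2$, and trades to her posterior. The signal carries on the order of $\lambda_i^2$ bits at most. The *load* of an event or team is the sum of $\lambda_i^2$ over the securities that involve it.

Our main result (Theorem 1) is a polynomial-time pricing algorithm for markets in which every load is at most inverse logarithmic. For tournaments the bound is the inverse of a product of two logarithms. Nothing is assumed about the form of the securities, the number of events in each, or the way they overlap. Equivalently, we sample the posterior of a uniform bit string under arbitrary noisy Boolean measurements of small load.

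Compared with [22], we allow exponentially large price ratios, and a total load nearly linear in the number of teams. There are three restrictions:

1. The guarantee holds for most realizations of the signals, and the traded securities may not depend on earlier signals.
2. The error is additive.
3. The permitted load shrinks logarithmically with the accuracy and the input size. Our constants are far from practical.

Section 7 shows that "most" cannot be replaced by "all" unless NP = RP. It also shows that a large constant load is intractable under a standard average-case assumption. For independent events, our load bound is therefore conditionally optimal up to its logarithmic factor.

**Other related work in AI.** LMSR prices form a Gibbs distribution. The general tractability conditions of Dobrushin [11] and Barvinok [6] bound the sum of the interaction strengths at a variable, with a penalty for the number of variables per interaction. In our terms they bound the volume $\sum\lambda_i$, which can be huge while $\sum\lambda_i^2$ is tiny.

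Cancellation between random signs has been exploited for pairwise interactions [12], for energies with a uniformly small Hessian [4], and for mean-field spin glasses [10; 16]. On the models they cover, those results can be sharper than ours. They do not cover arbitrary securities (Example 2), and we know of no earlier polynomial-time algorithm that does under a condition on squared strengths.

Several of our tools are borrowed. Comparing noise with erasures is the *information percolation* method [1; 19], which was developed to show that inference is impossible. Passing from covariance bounds to mixing is the method of spectral independence [3; 5]. Annealing with a Poincaré inequality that has an error term follows Huang et al. [16]. The new step is the covariance bound (Theorem 2). Its proof expands functions in the underlying noise, as in low-degree estimation [21], and uses exponential weights in the manner of Combes and Thomas [9]. Guan [14] proved a related eigenvalue estimate for log-concave distributions by a different method.

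## 2 Preliminaries

### 2.1 LMSR-based Prediction Markets

A security is a $\{0,1\}$-valued function $F$ of the outcome $\omega$, given by a Boolean circuit. The market has an opening distribution $\pi$ and a liquidity $b>0$. After selling $q_i$ shares of $F_i$ for $i\le t$, it prices outcomes by the distribution

$$I_t(\omega)\propto\pi(\omega)\exp\Big(\sum_{i\le t}q_iF_i(\omega)/b\Big).$$

The price $I_t(F)$ is the probability that $F=1$ under $I_t$. Buying $q$ shares of $F$ costs $b\ln(1+(e^{q/b}-1)I_t(F))$, so prices also determine costs.

### 2.2 Combinatorial Markets and Tournaments

We consider two kinds of market.

- **Independent events.** An outcome is a list of binary events that are independent under $\pi$. A *scope* of a security is a nonempty set of events that determines its payoff.
- **Tournaments.** There are $2^m$ teams in a knockout tree with $m$ rounds. As in [22], the opening distribution $\pi_h$ lets $T$ beat $T'$ with probability $h(T,T')$ whenever they meet. A *scope* of a security is a nonempty set of teams whose numbers of wins determine its payoff.

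Every security has a scope, since we may take all events or all teams.

Opening probabilities are given as $p$-bit binary fractions in $[0,1]$. We simulate each event or match with $p$ fair bits of its own, read as a number and compared with the relevant probability. All these bits form the *seed* $X\in\{\pm1\}^n$. If $X$ is uniform, the resulting outcome $\omega(X)$ has law $\pi$.

### 2.3 Informed Trading

Fix securities $F_1,\dots,F_k$, a scope for each, and strengths $\lambda_i\in(0,1)$. Put

$$s_i(x)=2F_i(\omega(x))-1,\qquad u_i(x)=\lambda_is_i(x).$$

Nature draws a uniform seed $X$. Given $X$, the signals $Y_i\in\{\pm1\}$ are independent, with means $u_i(X)$. Trader $i$ buys

$$q_i=Y_i\,b\ln\frac{1+\lambda_i}{1-\lambda_i}$$

shares of $F_i$. Then $I_t$ is the image under $\omega$ of the posterior

$$\mu_t(x)\propto\prod_{i\le t}\big(1+Y_iu_i(x)\big).$$

So these are the orders that myopic, risk-neutral Bayesian traders place in an exact LMSR market, and we take them as given. The same order flow arises if trader $i$ knows the payoff of $F_i$ with probability $\lambda_i$ and otherwise flips a coin, in the spirit of Glosten and Milgrom [13].

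**Definition 1** *The* load *of an event or team is the sum of $\lambda_i^2$ over all $i$ whose scope contains it. The largest load is denoted by $\Lambda$.*

**Example 1** Ten thousand traders each receive a signal of strength $10^{-3}$ about some security involving team $T$. The load of $T$ is $0.01$, although about $20b$ shares involving $T$ change hands. □

### 2.4 Information Percolation

The first lemma is a case of the comparison in [19]. It says that a weak signal reveals no more than an occasional look at the truth.

**Lemma 1** *Let $X$ be a finite random variable and let $s_i(X)\in\{\pm1\}$. Given $X$, let $W_i$ be independent signs with means $\theta_is_i(X)$, where $\theta_i\in[0,1]$. Let $R$ contain each $i$ independently with probability $\theta_i^2$, independently of $X$, and write $s_R=(s_i(X))_{i\in R}$. Then for every function $g$ of $X$,*

$$E\,\mathrm{Var}(g\mid W)\ge E\,\mathrm{Var}(g\mid R,s_R).$$

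**Proof.** Replace the observations one at a time, conditioning on all the others. Under the resulting law of $X$, let $a=Es_i$. If $a^2=1$, neither version of observation $i$ is informative. Otherwise,

$$\mathrm{Var}(E[g\mid W_i])=\frac{\theta_i^2\,\mathrm{Cov}(g,s_i)^2}{1-\theta_i^2a^2}\le\frac{\theta_i^2\,\mathrm{Cov}(g,s_i)^2}{1-a^2}=\theta_i^2\,\mathrm{Var}(E[g\mid s_i]).$$

Hence the replacement cannot increase the remaining variance. □

**Lemma 2** *Let $X$ be uniform on a cube. Let $U$ be an independent random set that contains each coordinate with probability at most $\alpha$. Then $E\,\mathrm{Var}(g\mid U,X_U)\ge(1-\alpha)\mathrm{Var}\,g$.*

**Proof.** Conditional expectation given $X_U$ keeps the Fourier terms indexed by subsets of $U$. Each nonconstant term is kept with probability at most $\alpha$. □

## 3 Overview of the Algorithm

The algorithm keeps a population of simulated seeds. After each trade it adjusts every seed by resampling one bit at a time, a chain known as *Glauber dynamics*.

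**Algorithm 1: TrackPrices**

```
Input: the opening distribution, the trades, and ε.
1  Let L = ⌈(4kn/ε²)²⌉ and Z = ⌈2 ln(4/ε)/ε²⌉.
2  Draw Z independent uniform seeds.
3  for t = 1 to k do
4      for each seed x, repeat L times
5          Choose j uniformly from {1,...,n}.
6          Resample x_j from μ_t, given the other bits of x.
7      To quote F, return the fraction of seeds with F(ω(x)) = 1.
```

Step 6 evaluates the product $\prod_{i\le t}(1+Y_iu_i(x))$ at two points. It needs no normalizing constant.

**Theorem 1** *Let the trades be generated as in Section 2.3, let $\epsilon\in(0,1)$, and put $D=\lceil\log_2(80kn^2/\epsilon^2)\rceil$. Suppose that*

- *the market is on independent events and $\Lambda\le10^{-7}/D$, or*
- *the market is on a tournament, with any win rates, and $\Lambda\le10^{-7}/(2mD)$.*

*Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$, with the following guarantees.*

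1. *With probability at least $1-\epsilon/2$ over the trades, for all $t$, the law of each seed after trade $t$ is within total variation distance $\epsilon/2$ of $\mu_t$.*
2. *For any $t$ and any security $F$, the quote is within $\epsilon$ of $I_t(F)$ with probability at least $1-\epsilon$. Here $F$ may depend on the trades, but not on the algorithm's coins.*

Section 4 shows that signals of small load explain little of the variance of any function of the seed *chosen in advance*. This alone does not give mixing, because a bottleneck of the posterior can depend on the signals.

Section 5 closes this gap. We view a direction of large posterior variance as a vector-valued function of the signals, and show that it has almost no component of low degree in the noise. Its component of degree zero then controls the probability that such a direction exists. Section 6 turns this into a mixing bound.

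## 4 Signals That Reveal Little

The rest of the proof uses only the following property.

**Definition 2** *Let $\eta\in(0,1)$, and let $R$ contain each $i$ independently with probability $\lambda_i^2/\eta$. The signals are* $\eta$-opaque *if all these probabilities are at most 1 and, for $X$ uniform on any subcube of $\{\pm1\}^n$ and any function $g$ of $X$,*

$$E\,\mathrm{Var}(g\mid R,s_R)\ge0.99\,\mathrm{Var}\,g.$$

Opacity is preserved when we delete signals or fix bits of the seed.

**Proposition 1** *The signals are $\eta$-opaque if $\Lambda\le\eta/100$ in a market on independent events, or if $\Lambda\le\eta/(200m)$ in a tournament.*

**Proof.** Scopes are nonempty, so $\lambda_i^2\le\Lambda\le\eta$. Let $U$ be the union of the scopes indexed by $R$. It contains each event or team with probability at most $\alpha=\Lambda/\eta$. For independent events, the bits of the events in $U$ determine $s_R$, and Lemma 2 applies.

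For a tournament, fix a subcube. The bits of different matches remain independent. For each node $a$ of the tree, we define an observation of the bits in its subtree. At a leaf we observe nothing. At a match $a$ fed by nodes $l$ and $r$, we first make the observations for $l$ and $r$. Then, on the event $B$ that a team of $U$ plays in $a$, we observe all bits in the subtree of $a$.

By induction, the observation at a node determines how many matches each team of $U$ wins in that subtree. So the observations at $l$ and $r$ determine $B$, and the observation at the final determines $s_R$.

Let $\Pi_a$ denote conditional expectation given the observation at $a$, for fixed $U$. We claim that if $a$ is in round $j$, then every mean-zero function $g$ of its subtree satisfies

$$E_U\|\Pi_ag\|^2\le2j\alpha\|g\|^2.$$

This is trivial at a leaf. For a match, let $\bar g$ be $g$ averaged over the bits of $a$ itself. Since the two earlier observations determine $B$,

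$$\|\Pi_ag\|^2\le E[1_Bg^2]+\|(\Pi_l\otimes\Pi_r)\bar g\|^2.$$

For each seed, two teams play in $a$. So the first term averages over $U$ to at most $2\alpha\|g\|^2$.

For the second term, write $\bar g=g_1+g_2$, where $g_1$ is the average of $\bar g$ over the right subtree. The operator $\Pi_l\otimes\Pi_r$ preserves this orthogonal decomposition, so the term is at most

$$\|\Pi_lg_1\|^2+\|(\mathrm{Id}\otimes\Pi_r)g_2\|^2.$$

Now $g_1$ has mean zero, and $g_2$ has mean zero for every setting of the left subtree. By induction, the average over $U$ is at most $2(j-1)\alpha\|g\|^2$. This proves the claim.

At the final, the explained fraction of the variance is at most $2m\alpha\le0.01$. □

## 5 Bounding the Posterior Covariance

Throughout this section and the next, $D\ge1$ is an integer and the signals are $\eta$-opaque with $\eta\le10^{-5}/D$. Let $\Sigma_Y=\mathrm{Cov}(X\mid Y)$.

**Theorem 2** *Under these assumptions, the expected number of eigenvalues of $\Sigma_Y$ larger than $1.4$ is at most $196\,n\,4^{-D}$.*

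### 5.1 Expanding in the Noise

For $S\subseteq\{1,\dots,k\}$, put

$$\sigma_S=\prod_{i\in S}\sqrt{1-\lambda_i^2},\qquad\chi_S=\sigma_S^{-1}\prod_{i\in S}\big(Y_i-u_i(X)\big).$$

Given $X$, the $\chi_S$ form an orthonormal basis. Any scalar or vector function $P(x,y)$ extends multilinearly to $y\in\mathbb R^k$. Taylor expansion in $y$ gives

$$P(X,Y)=\sum_SP_S(X)\chi_S,\qquad P_S(x)=\sigma_S\,(\partial_SP)(x,u(x)),\tag{1}$$

where $\partial_S$ differentiates once in each $y_i$ with $i\in S$. The coefficients depend on $X$ even if $P$ is a function of $Y$ alone.

Write $\langle P,P'\rangle=E[P\cdot P']$, and let $\|P\|$ be the corresponding norm. Define two weighted norms by

$$\|P\|_\pm^2=\sum_S4^{\pm\min(|S|,D)}\,E|P_S(X)|^2.$$

Then $|\langle P,P'\rangle|\le\|P\|_-\|P'\|_+$. Split $P$ into a *constant*, a *fluctuating*, and a *high* part:

$$P^c=\sum_{|S|\le D}(EP_S)\chi_S,\qquad P^f=\sum_{|S|\le D}(P_S-EP_S)\chi_S,\qquad P^h=\sum_{|S|>D}P_S\chi_S.$$

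The triangle inequality gives

$$\|P\|_-\le\|P^c\|_-+\|P^f\|_-+2^{-D}\|P\|.\tag{2}$$

A *test function* is a sum $\tau=\sum_{|S|\le D}\tau_S\chi_S$ with constant coefficients. By duality,

$$\|P^c\|_-=\max\{\langle P,\tau\rangle:\tau\text{ a test function},\ \|\tau\|_+\le1\}.\tag{3}$$

Opacity controls the fluctuating part.

**Lemma 3** *Let $P=a(Y)+X\cdot v(Y)$, with $a$ scalar and $v$ vector-valued. For either choice of sign,*

$$\|P^f\|_\pm\le0.01\|P\|_\pm+1.02\|v\|_\pm.$$

*In particular, $\|z^f\|_\pm\le0.01\|z\|_\pm$ for every scalar or vector function $z$ of $Y$ alone.*

**Proof.** Given $X$, draw independent signs $X'_j$ with means $X_j/\sqrt2$, and $Y'_i$ with means $u_i(X)/\sqrt\eta$. Let $W=(X',Y')$. Let $U$ contain each bit independently with probability $1/2$. Lemma 1, opacity, and Lemma 2 give, in turn,

$$E\,\mathrm{Var}(g\mid W)\ge E\,\mathrm{Var}(g\mid U,X_U,R,s_R)\ge0.99\,E\,\mathrm{Var}(g\mid U,X_U)\ge0.495\,\mathrm{Var}\,g$$

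for every function $g$ of $X$.

Now let $G$ be a function of $W$ and take $g=E[G\mid X]$. Then

$$\mathrm{Var}\,g=\mathrm{Cov}(E[g\mid W],G)\le\sqrt{0.505\,\mathrm{Var}\,g\;\mathrm{Var}\,G}.$$

Since $\mathrm{Var}\,G=\mathrm{Var}\,g+E\,\mathrm{Var}(G\mid X)$, we obtain

$$\mathrm{Var}(E[G\mid X])\le1.03\,E\,\mathrm{Var}(G\mid X).\tag{4}$$

Fix a set $A$ and apply (4) to $G=\sigma_A(\partial_AP)(\sqrt2X',\sqrt\eta\,Y')$, with $P$ extended affinely in $x$. Given $X$, the arguments are independent. Their means are $X_j$ and $u_i(X)$, and their variances are $1$ and $\eta-\lambda_i^2\le\eta(1-\lambda_i^2)$. Thus $E[G\mid X]=P_A(X)$. Expanding $G$ about these means yields

$$\mathrm{Var}\,P_A\le1.03\sum_{S\supsetneq A}\eta^{|S\setminus A|}EP_S^2+1.03\sum_{S\supseteq A}\eta^{|S\setminus A|}E|v_S|^2.$$

Multiply by the weight $4^{\pm|A|}$ and sum over $|A|\le D$. If $|S\setminus A|=j$, the weight of $A$ is at most $4^j$ times that of $S$. For fixed $S$ and $j$, there are at most $\binom{D+j}{j}\le(D+1)^j$ such sets $A$. Also,

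$$\sum_{j\ge1}\big(4\eta(D+1)\big)^j\le9\cdot10^{-5}.$$

Hence $\|P^f\|_\pm^2\le10^{-4}\|P\|_\pm^2+1.04\|v\|_\pm^2$, which proves the first claim. For the second, take $v=0$ and sum over the coordinates of $z$. □

Test functions involve the unobserved seed. The next lemma shows that they can be imitated using only the signals.

**Lemma 4** *For every scalar or vector test function $\tau$, there is a polynomial $z(Y)$ of degree at most $D$ with $z^c=\tau$. It satisfies $\|z-\tau\|_+\le0.02\|\tau\|_+$.*

**Proof.** Write $z=\sum_{|S|\le D}c_S\prod_{i\in S}Y_i$. By (1), $Ez_S$ equals $\sigma_Sc_S$ plus a linear combination of the $c_{S'}$ with $S'\supsetneq S$. The system $Ez_S=\tau_S$ is therefore triangular and has a solution.

Since $z^h=0$, we have $z-\tau=z^f$. Lemma 3 gives $\|z-\tau\|_+\le0.01(\|\tau\|_++\|z-\tau\|_+)$, and the bound follows. □

### 5.2 Multiplying by the Covariance

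**Lemma 5** *Let $w(Y)$ be any function with values in $\mathbb R^n$. Put $v=\Sigma_Yw$ and $P=w\cdot(X-E[X\mid Y])$. Then*

$$\|P\|_-\le1.06\big(\|w\|_-+2^{-D}\|P\|\big),\qquad\|v\|_-\le1.1\big(\|P\|_-+2^{-D}\|v\|\big).$$

**Proof.** We use two facts: $P$ is orthogonal to every function of $Y$, and $v=E[PX\mid Y]$.

*First inequality.* Let $\tau$ be a scalar test function with $\|\tau\|_+\le1$, and take $z$ from Lemma 4. Then

$$\langle P,\tau\rangle=\langle P,\tau-z\rangle\le0.02\|P\|_-.$$

By (3), $\|P^c\|_-\le0.02\|P\|_-$. The function $P$ has the form required by Lemma 3, with linear part $w$. So (2) gives

$$0.97\|P\|_-\le1.02\|w\|_-+2^{-D}\|P\|.$$

*Second inequality.* Let $\tau$ be a vector test function with $\|\tau\|_+\le1$, and take $z$ from Lemma 4. Then $\|z\|_+\le1.02$. By Lemma 4 again, there is a scalar polynomial $a(Y)$ of degree at most $D$ with $a^c=(X\cdot z)^c$.

The function $G=X\cdot z-a$ has no constant part and no high part, so $G=G^f$. Lemma 3 gives $0.99\|G\|_+\le1.02\|z\|_+$, and hence $\|G\|_+\le1.06$. Moreover, $\langle v,z\rangle=\langle P,X\cdot z\rangle=\langle P,G\rangle$. Therefore

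$$\langle v,\tau\rangle=\langle P,G\rangle+\langle v,\tau-z\rangle\le1.06\|P\|_-+0.02\|v\|_-.$$

By (3), this bounds $\|v^c\|_-$. Lemma 3 gives $\|v^f\|_-\le0.01\|v\|_-$. So (2) gives

$$0.97\|v\|_-\le1.06\|P\|_-+2^{-D}\|v\|.\qquad□$$

**Proof of Theorem 2.** Let $Q_Y$ be the orthogonal projection onto the eigenspaces of $\Sigma_Y$ with eigenvalues above $1.4$. Let $\mathcal V$ be the space of vector functions $v(Y)$ with $Q_Yv=v$. Let $\gamma\in[0,1]$ be the least constant such that $\|v\|_-\le\gamma\|v\|$ on $\mathcal V$.

Every $v\in\mathcal V$ equals $\Sigma_Yw$ for some $w\in\mathcal V$ with $\|w\|\le\|v\|/1.4$. The corresponding $P$ satisfies $\|P\|^2=\langle w,v\rangle\le\|v\|^2$. Lemma 5 gives

$$\|v\|_-\le1.166\,\|w\|_-+2.27\cdot2^{-D}\|v\|\le\Big(\tfrac56\gamma+2.27\cdot2^{-D}\Big)\|v\|.$$

Hence $\gamma\le14\cdot2^{-D}$.

Take $v=Q_Ye_j$, where $e_j$ is a standard basis vector. The constant function $e_j$ has $\|e_j\|_+=1$. So

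$$\|v\|^2=\langle v,e_j\rangle\le\|v\|_-\le\gamma\|v\|.$$

Thus $E(Q_Y)_{jj}=\|v\|^2\le\gamma^2$. Summing over $j$ gives $E\,\mathrm{tr}\,Q_Y\le196\,n\,4^{-D}$. □

## 6 Sampling from the Market Distribution

Call a distribution on a subcube *good* if its covariance has norm at most $1.4$ and every free bit has mean in $[-1/4,1/4]$.

**Lemma 6** *For any fixed set $J$ of bits, the law of $X$ given $(Y,X_J)$ is good with probability at least $1-200\,n\,4^{-D}$.*

**Proof.** Conditioning on $X_J$ gives an $\eta$-opaque instance on a smaller cube, so we may assume $J=\emptyset$. Theorem 2 handles the covariance.

Fix a bit $j$. Let $B$ be the set of $i$ for which $s_i(X)$ changes when bit $j$ is flipped. Apply opacity to the subcube formed by these two seeds, with $g=x_j$. This gives $\prod_{i\in B}(1-\lambda_i^2/\eta)\ge0.99$, so $\sum_{i\in B}\lambda_i^2\le\eta$.

By Bayes' rule, the mean of $X_j$ given $Y$ and all other bits has absolute value $|\tanh H|$, where

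$$H=\sum_{i\in B}Y_is_i(X)\,\mathrm{artanh}\,\lambda_i.$$

Given $X$, the summands are independent. Also $\mathrm{artanh}\,\lambda_i\le1.01\lambda_i$, and $0\le E[H\mid X]\le1.01\eta$. Hoeffding's inequality gives $\Pr(|H|>1/8)\le2e^{-700D}$.

Finally, $|E[X_j\mid Y]|\le1/8+\Pr(|H|>1/8\mid Y)$. By Markov's inequality, this exceeds $1/4$ with probability at most $16e^{-700D}\le4^{-D}$. A union bound finishes the proof. □

Let $\mu$ be the law of $X$ given $Y$, and let $K$ be the transition operator of its Glauber dynamics. Its Dirichlet form is

$$\mathcal E(f)=E_\mu[f\,(f-Kf)]=\frac1n\sum_jE_\mu\mathrm{Var}_\mu(f\mid X_{-j}).$$

**Proposition 2** *There is a number $\Delta(Y)\ge0$, with $E\Delta\le200\,n^24^{-D}$, such that for every $Y$ and every $f:\{\pm1\}^n\to[-1,1]$,*

$$\mathrm{Var}_\mu f\le2n^2\big(\mathcal E(f)+\Delta(Y)\big).$$

**Proof.** Fix $Y$, draw $X$ from $\mu$, and reveal its bits in a uniformly random order. After $t$ bits, let $V_t$ be the expected conditional variance of $f$, and let $\delta_t$ be the probability that the conditional law is not good. Put $\Delta=\sum_{t\le n-2}\delta_t$. This does not depend on $f$, and Lemma 6 bounds its mean.

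Under a good law,

$$\sum_{j\text{ free}}\mathrm{Var}(E[f\mid X_j])=\sum_{j\text{ free}}\frac{\mathrm{Cov}(f,X_j)^2}{\mathrm{Var}\,X_j}\le\frac{16}{15}\cdot1.4\,\mathrm{Var}f\le1.5\,\mathrm{Var}f.$$

Under any law, $\mathrm{Var}f\le1$. So with $r=n-t\ge2$ bits free,

$$V_{t+1}\ge(1-1.5/r)(V_t-\delta_t).$$

We have $V_0=\mathrm{Var}_\mu f$ and $V_{n-1}=\mathcal E(f)$. The proposition follows because

$$\prod_{r=2}^n(1-1.5/r)^{-1}\le4\prod_{r=3}^n\frac r{r-2}\le2n^2.\qquad□$$

**Proof of Theorem 1.** The running time is clear. By Proposition 1, every initial segment of the signals is $\eta$-opaque with $\eta=10^{-5}/D$. Let $K_t$ and $\Delta_t$ be the operator and the error term for $\mu_t$.

Put $f=\mu_{t-1}/\mu_t-1$. It has mean zero under $\mu_t$, and $|f|\le2\lambda_t/(1-\lambda_t)\le1$. Both properties pass to $K_t^Lf$. By reversibility, $1+K_t^Lf$ is the density of $\mu_{t-1}K_t^L$ with respect to $\mu_t$.

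The operator $K_t$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. Therefore

$$\mathcal E(K_t^Lf)\le\max_{z\in[0,1]}(1-z)z^{2L}\le\frac1{2L}.$$

Let $d_t$ be the total variation distance between $\mu_{t-1}K_t^L$ and $\mu_t$. Cauchy–Schwarz and Proposition 2 give $d_t\le\frac12\sqrt{n^2/L+2n^2\Delta_t}$. Hence

$$E\,d_t\le\frac n{2\sqrt L}+10\,n^22^{-D}\le\frac{\epsilon^2}{4k}.$$

Markov kernels do not increase total variation distance. So the law of a seed after trade $t$ is within $d_1+\dots+d_t$ of $\mu_t$. By Markov's inequality, $d_1+\dots+d_k\le\epsilon/2$ with probability at least $1-\epsilon/2$. This proves part 1.

Given the trades, the $Z$ seeds are independent. By Hoeffding's inequality, a quote is within $\epsilon/2$ of its conditional mean with probability at least $1-\epsilon/2$. This proves part 2. □

Xia and Pennock [22] ask how to update prices once matches have been played. In our model no further work is needed.

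**Corollary 1** *Fix a set of matches that contains every match feeding into one of its members. Under the tournament hypothesis of Theorem 1, the same guarantees are available for prices conditioned on the actual results of these matches.*

**Proof.** Given the results, the outcome and the signals follow the model of Section 2.3, with the win rates of the played matches set to 0 or 1. The loads are unchanged. Rerun Algorithm 1 with these win rates. □

## 7 Common Bidding Languages and the Limits of the Assumptions

Each of the five types of security listed in [22] has a scope of at most three teams. These include "$T$ advances further than $T'$" and "$T$ meets $T'$". Theorem 1 also covers a bet that at least half of the first-round favorites win, which is suggested there to have no compact DNF formula. Its scope is the set of favorites.

The load condition allows large price movements. For example, take $h=1/2$ and one signal of strength $\sqrt\Lambda$ on each first-round match. The ratio $I_k/\pi$ then varies by a factor $\exp(\Omega(2^m\sqrt\Lambda))$. The condition also allows very strong interactions.

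**Example 2** Take $N$ fair events $x_j\in\{\pm1\}$. For each $j\ge3$, let one trader receive a signal of strength $\lambda=\sqrt{\Lambda/N}$ about "$x_1x_2x_j=1$". Every load is at most $\Lambda$. The coupling between $x_1$ and $x_2$ is $(\mathrm{artanh}\,\lambda)\sum_{j\ge3}Y_jx_j$, which reaches order $\sqrt{\Lambda N}$ at some outcomes. For inverse logarithmic $\Lambda$, no constant bounds the interactions or the Hessian of the energy. □

We now show that neither the randomness of the trades nor the load bound can simply be dropped. Both reductions use only fair first-round matches, so they apply to both kinds of market.

**Proposition 3** *Unless NP = RP, no polynomial-time algorithm achieves part 2 of Theorem 1, under the same load bound, for every vector $Y$.*

**Proof.** Sly and Sun [20] show that, unless NP = RP, the antiferromagnetic Ising model on regular graphs has no FPRAS in its non-uniqueness region. In particular, there is none for $\sum_x4^{\mathrm{cut}(x)}$ on 3-regular graphs.

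Identify the vertices with first-round matches. For each edge and each $s=M,\dots,4M-1$, make a purchase of strength $1/(2s+1)$ on the event that the edge is cut. It multiplies the weight of that event by $(s+1)/s$, and these factors multiply to 4. Every load is at most $3/M$, so a polynomially large $M$ meets the load bound.

Each purchase multiplies the normalizing constant by $1+I/s$, where $I$ is the current price of its security. Estimating all $k$ prices with parameter $\epsilon/(4k)$ gives the partition function within a factor $1\pm\epsilon$, with probability at least $3/4$. □

The *noisy 3-XOR assumption* (see [2]) concerns $CN$ random triples of $N$ variables, for any constant $C$. In one case, each triple is labeled by its parity under a hidden uniform assignment, flipped with probability $1/4$. In the other, the labels are uniform. The assumption is that no polynomial-time algorithm distinguishes the two cases with constant advantage.

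**Proposition 4** *Under this assumption, no polynomial-time algorithm prices every market of Section 2.3 with $\Lambda\le750$ within $0.1$, with probability $0.9$.*

**Proof.** Scan $200N$ triples. Keep a triple if each of its variables lies in fewer than 3000 kept triples, and stop after keeping $100N$. At most $N/10$ variables are ever saturated, so this succeeds with probability $1-o(1)$. Treat the kept labels as signals of strength $1/2$ about parity securities. Every load is at most 750.

In the hidden-assignment case, the signals carry at most $N\ln2$ nats about the assignment. The chain rule and Pinsker's inequality give

$$\sum_i\tfrac12E\big(F_i-I_{i-1}(F_i)\big)^2\le N\ln2.$$

So for a random $i$, the price $I_{i-1}(F_i)$ differs from the payoff by $0.4$ or more with probability less than $0.09$.

Rounding the estimated price thus predicts the payoff with probability at least $0.8$. It predicts $Y_i$ from the earlier labels with probability at least $0.65$. For uniform labels this probability is $1/2$, which distinguishes the two cases. □

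## 8 Future Work

The main open question is whether a small *constant* load suffices. At constant load, Theorem 2 shows that only a small fraction of the eigenvalues are large, while our mixing argument needs there to be none.

Does the result survive when traders choose their securities after seeing earlier trades, or when their directions are pure noise? Can exponentially small DNF prices be approximated multiplicatively in this regime? Can the constants be improved enough to say something about a 64-team tournament?
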